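\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\Res}{Res}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bi}{\bm{i}}
\newcommand{\bj}{\bm{j}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\hf}{\tfrac12}

\title{The second moments of two glued 12-dimensional lattices can be computed by hand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agrell, Pook-Kolb, and Allen showed that two lattices, glued from $E_6\times E_6$ and $D_6\times D_6$, are better quantizers than the Coxeter--Todd lattice $K_{12}$. Their proof is a computer construction of two Voronoi regions with over $10^{10}$ faces each. We derive both exact normalized second moments by hand, from the residues of a rational function of one variable at five and seven points, respectively. As in the original proof, the comparison with $K_{12}$ uses the published value for that lattice.
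\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} quality of a lattice as a quantizer is measured by its \emph{normalized second moment} (NSM) \cite[Ch.~2]{splag}. This number is easy to estimate by sampling but usually hard to determine exactly, because it is an integral over a polytope with very many faces.

In dimension $12$, the traditional benchmark is the Coxeter--Todd lattice $K_{12}$. Its NSM was estimated by Conway and Sloane in 1984 \cite{cs84} and found exactly by Dutour Sikiri\'c, Sch\"urmann, and Vallentin in 2009 \cite{dsv}. Agrell, Pook-Kolb, and Allen proved that two \emph{glued lattices} have smaller NSMs \cite{apa}. They later pointed out \cite{param} that lattices surpassing $K_{12}$ had been found already in 2010 by Kudryashov and Yurkov \cite{ky}. The proof in \cite{apa} applies the algorithm of \cite{exact} to construct all faces of the two Voronoi regions, which fall into $702$ and $2542$ symmetry classes. We know of no simpler proof in the literature.

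In this paper, we obtain both exact NSMs without constructing the Voronoi regions. Reflections fold space into a product of two simplices, where only three or four lattice points compete. A Laplace transform then turns the second moment into a short sum of residues, which we tabulate in full. No result of \cite{apa} is used. We quote the classical second moments of $E_6$, $D_6$, and their duals and, for the final comparison only, the computer-derived NSM of $K_{12}$ from \cite{dsv}. The face counts and covering radii in \cite{apa} are not rederived.

The tools are old. Folding was used by Conway and Sloane for root lattices and their duals \cite{cs82,cs91}, and Ahrend and Dutour Sikiri\'c recently combined a reflection chamber with computer triangulation for deformations of $D_n^+$ \cite{ads}. Lasserre and Zeron computed polytope volumes by Laplace transforms \cite{lz}, and the principle that such integrals are sums of local terms is due to Brion and Lawrence \cite{brion,lawrence}. Our contribution is the one-variable formula in Lemma~\ref{l:res} and its evaluation for the two lattices.

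\section{Lattice Fundamentals}

Let $\Lambda\subset\R^n$ be a lattice whose Voronoi region has volume $V$, and let $U(\Lambda)$ be the squared distance to $\Lambda$, averaged over $\R^n/\Lambda$. The NSM is $G(\Lambda)\triangleq U(\Lambda)/(nV^{2/n})$.

Throughout, $L$ is one of the root lattices $E_6$ and $D_6$, with roots of squared length $2$, and $L^*$ is its dual. We need the values \cite{cs82,worley}
\begin{align}
U(E_6)&=\tfrac{15}{28}, & U(E_6^*)&=\tfrac{12\,619}{34\,020},\label{e:UE}\\
U(D_6)&=\tfrac47, & U(D_6^*)&=\tfrac{601}{1680},\label{e:UD}
\end{align}
and \cite{dsv}
\begin{align}\label{e:K12}
G(K_{12})=\frac{797\,361\,941}{6\,567\,561\,000\sqrt3}\approx0.070096 .
\end{align}

The dual $L^*$ is a union of cosets $L+\bg_c$ with $\bg_0=\bm0$, where $c=0,1,2$ for $E_6$ and $c=0,1,2,3$ for $D_6$. For $D_6$ we take
\begin{align*}
\bg_1&=(\hf,\hf,\hf,\hf,\hf,\hf), & \bg_2&=(1,0,0,0,0,0),\\
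\bg_3&=(\hf,\hf,\hf,\hf,\hf,-\hf).
\end{align*}
The two glued lattices of \cite{apa} are
\begin{align}\label{e:glue}
\tilde L\triangleq\bigcup_c\,(L+\bg_c)\times(L+\bg_{\pi(c)}),
\end{align}
where $\pi$ is the identity for $E_6$ and the transposition of $2$ and $3$ for $D_6$. Both have $V=1$, so $G(\tilde L)=U(\tilde L)/12$.

\begin{theorem}[first proved in \cite{apa}]\label{t:main}
The lattices \eqref{e:glue} satisfy
\begin{align}
G(\tilde E_6)&=\frac{200\,359\,601\,790\,277}{2\,859\,883\,842\,816\,000}\approx0.070059,\label{e:GE}\\
G(\tilde D_6)&=\frac{6\,492\,178\,537\,549}{92\,704\,053\,657\,600}\approx0.070031.\label{e:GD}
\end{align}
Hence $G(\tilde D_6)<G(\tilde E_6)<G(K_{12})$ by \eqref{e:K12}. The covariance matrices of both Voronoi regions are multiples of the identity.
\end{theorem}

The last statement follows from symmetry. The Weyl group of $L$ preserves every coset, so $\tilde L$ is invariant under this group acting on either factor. Since $\pi=\pi^{-1}$, it is also invariant under exchange of the factors. Together, these maps act irreducibly on $\R^{12}$, so the covariance matrix has a single eigenspace. It remains to prove \eqref{e:GE} and \eqref{e:GD}.

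\section{Folding and Residues}

The \emph{affine Weyl group} of $L$ is generated by the reflections in the hyperplanes $\bx\cdot\bm\alpha=k$, where $\bm\alpha$ is a root and $k\in\Z$. Each of its orbits meets the \emph{fundamental simplex} $\Delta$ in exactly one point \cite[Chs.~V--VI]{bourbaki}. The group contains the translations by $L$ and preserves each coset $L+\bg_c$, so each coset is an orbit. We choose $\bg_c$ to be its point in $\Delta$.

If $\bx$ is interior to $\Delta$, then $\bg_c$ is the point of $L+\bg_c$ closest to $\bx$. Indeed, any other point of the coset is separated from $\bx$ by a wall of $\Delta$, and reflection in that wall brings it closer. Since distances to the cosets are invariant under the group, their averages can be taken over $\Delta$. In particular, each $d_c(\bx)\triangleq\|\bx-\bg_c\|^2$ has mean $U(L)$ on $\Delta$.

Let $\bar d$ be the average of the $d_c$ over $c$. The functions $\ell_c\triangleq\bar d-d_c$ are distinct, affine, and of mean zero on $\Delta$. We will see that they all vanish at one vertex of $\Delta$, the \emph{central vertex.} They are therefore linear forms in the barycentric coordinates $\xi\in\R^6_+$ belonging to the other six vertices, and $\ell_c(1,\dots,1)=0$. For $\xi,\eta\in\R_+^6$, define $\sigma\triangleq\sum\xi_k$, $\tau\triangleq\sum\eta_k$, and
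\begin{align*}
f(\xi,\eta)\triangleq\max_c\,[\ell_c(\xi)+\ell_{\pi(c)}(\eta)]=f(\eta,\xi).
\end{align*}
Folding both factors of \eqref{e:glue} gives
\begin{align}\label{e:fold}
U(\tilde L)=2U(L)-M,\qquad M\triangleq720^2\int_{\sigma\le1,\,\tau\le1}f .
\end{align}

The mean $M$ is awkward because the barycentric coordinates are dependent. We therefore let $\xi$ and $\eta$ have independent exponential components of mean $1$ and study
\begin{align*}
h(t)\triangleq\E f(-\xi/t,\eta),\qquad t<0 .
\end{align*}
To recover $M$ from $h$, we use the kernel
\begin{align*}
W(t)&\triangleq(1-t)^2S(t)/t,\\
S(t)&\triangleq462-330t+165t^2-55t^3+11t^4-t^5 .
\end{align*}

\begin{lemma}\label{l:res}
Suppose that $h$ extends to a rational function whose finite poles lie in $[0,\infty)$, and that its poles in $(0,1]$ have order at most two. Then
\begin{align}\label{e:main}
72\,072\,G(\tilde L)=3234\,U(L)+8778\,U(L^*)-R,
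\end{align}
where $R$ is the sum of the residues of $Wh$ in $0<t<1$.
\end{lemma}

\begin{proof}
Since $f$ is symmetric and homogeneous of degree one,
\begin{align}\label{e:sym}
h(1/t)=-t\,h(t)=\E f(\xi,-t\eta).
\end{align}
As $t\uparrow0$, this tends to $\mu\triangleq\E\max_c\ell_c(\xi)$. Its derivative there is zero by dominated convergence, because the maximizing $c$ is almost surely unique and $\E\ell_c(\eta)=0$ for every $c$. Thus $h(t)=-\mu/t+O(t)$. Seven independent exponential variables divided by their sum are uniform on a simplex and independent of the sum, so $\mu=7[U(L)-U(L^*)]$.

The functions
\begin{align*}
h_\rho(t)\triangleq\frac1{\rho-t}+\frac1{1-\rho t},\qquad0\le\rho\le1,
\end{align*}
and their derivatives $\partial_\rho h_\rho$ satisfy the first equation in \eqref{e:sym}. Subtract from $h$ a combination of them that removes its poles in $[0,1)$. By \eqref{e:sym}, the remainder vanishes at infinity and has no pole except at $1$, so it has the form $\alpha/(1-t)+\beta/(1-t)^2$. The same equation forces $\beta=0$. Hence $h$ is a finite linear combination of functions $h_\rho$ with $0\le\rho\le1$ and $\partial_\rho h_\rho$ with $0<\rho<1$.

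Now let $\phi(u,v)\triangleq720^2\int_{\sigma\le u,\,\tau\le v}f$, so that $M=\phi(1,1)$. Its Laplace transform at $p,q>0$ is $720^2(pq)^{-7}q^{-1}h(-p/q)$. With $h_\rho$ in place of $h$, this expression is the transform of $\phi_\rho(u,v)+\phi_\rho(v,u)$, where
\begin{align*}
\phi_\rho(u,v)\triangleq\int_0^\infty(u-s)_+^6\,(v-\rho s)_+^6\,\mathrm ds .
\end{align*}
By uniqueness of the transform for continuous functions, a term $h_\rho$ contributes $2\phi_\rho(1,1)$ to $M$, and a term $\partial_\rho h_\rho$ contributes the derivative of this with respect to $\rho$. Termwise integration gives
\begin{align*}
12\,012\,\phi_\rho(1,1)&=\sum_{k=0}^6\binom{13}{6-k}(-\rho)^k\\
&=462(1+1/\rho)-W(\rho).
\end{align*}
Because $W(t)=462/t-1254+O(t)$ and $W(1)=0$, this is the sum of the residues of $Wh_\rho$ in $[0,1)$. The same holds for $\rho=0$, where both equal $1716$. By linearity and differentiation with respect to $\rho$,
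\begin{align*}
6006\,M=\Res_{t=0}Wh+R=1254\,\mu+R .
\end{align*}
Substitution into \eqref{e:fold} yields \eqref{e:main}.
\end{proof}

\section{The Two Lattices}

\begin{table*}
\caption{The poles of $h$ in $(0,1)$ for $\tilde E_6$.}
\label{t:E}
\centering
\renewcommand\arraystretch{1.4}
\begin{tabular}{lllll}
\hline
$t_0$ & Triples in \eqref{e:hE} & Residue of $\frac34h$ & $W(t_0)$ & Residue of $\frac34Wh$\\
\hline\hline
$1/8$ & $(-4t,-4t,1)$ & $-128/177\,147$ & $679\,540\,967/262\,144$ & $-679\,540\,967/362\,797\,056$\\
$1/5$ & $(-t,-4t,1)$ & $8000/413\,343$ & $20\,108\,864/15\,625$ & $1\,286\,967\,296/51\,667\,875$\\
$1/4$ & $(0,-4t,1)$ & $-2/75$ & $3\,584\,979/4096$ & $-1\,194\,993/51\,200$\\
$1/2$ & $(-t,-t,1)$, $(-4t,1,1)$, $(-4t,-4t,4)$ & $(-32\,768+576+3)/118\,098$ & $10\,625/64$ & $-342\,008\,125/7\,558\,272$\\
$4/5$ & $(-t,-4t,4)$ & $-1000/1\,240\,029$ & $436\,903/31\,250$ & $-1\,747\,612/155\,003\,625$\\
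\hline
\end{tabular}
\end{table*}

\subsection{Glued $E_6\times E_6$}

Number the simple roots $\bm\alpha_k$ and the fundamental weights $\bm\omega_k$ as in \cite{bourbaki}. The vertices of $\Delta$ are the central vertex $\bm\omega_4/3$ and the three pairs
\begin{align*}
(\bm0,\bm\omega_2/2),\qquad(\bm\omega_1,\bm\omega_3/2),\qquad(\bm\omega_6,\bm\omega_5/2).
\end{align*}
These pairs correspond to the arms of the extended Dynkin diagram, and an isometry of $\Delta$ permutes them cyclically. Their first members are $\bg_0,\bg_1,\bg_2$.

Let $\xi_c$ and $\xi_c'$ be the barycentric coordinates belonging to the $c$th pair, and put $X_c\triangleq\xi_c+\xi_c'/4$. From $3(\bm\omega_1-\bm\omega_6)=2\bm\alpha_1+\bm\alpha_3-\bm\alpha_5-2\bm\alpha_6$ we get
\begin{align*}
\ell_1-\ell_2=2\bx\cdot(\bm\omega_1-\bm\omega_6)=\tfrac43(X_1-X_2).
\end{align*}
By the cyclic symmetry, $\ell_c=\frac43X_c-\frac49(X_0+X_1+X_2)$. It follows that
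\begin{align*}
\tfrac34h(t)=\E\max(Z_0,Z_1,Z_2)-\tfrac54(1-1/t),
\end{align*}
where the $Z_c$ are \emph{independent} and each is a sum of four independent exponential variables with rates $-t$, $-4t$, $1$, and $4$.

When these rates are distinct, $\Pr(Z_c\le s)=-\sum_\lambda k_\lambda e^{-\lambda s}$, where $\lambda\in\{0,-t,-4t,1,4\}$, $k_0=-1$, and
\begin{align*}
k_{-t}&=\frac{16}{3(1+t)(4+t)}, & k_{-4t}&=\frac{-1}{3(1+t)(1+4t)},\\
k_1&=\frac{16t^2}{3(1+t)(1+4t)}, & k_4&=\frac{-t^2}{3(1+t)(4+t)}.
\end{align*}
Integrating $1-\Pr(Z_c\le s)^3$ over $s>0$ gives
\begin{align}\label{e:hE}
\tfrac34h(t)=\sum\frac{k_\lambda k_{\lambda'}k_{\lambda''}}{\lambda+\lambda'+\lambda''}-\tfrac54(1-1/t),
\end{align}
summed over the ordered triples other than $(0,0,0)$.

Thus $h$ is rational. Its apparent poles at negative $t$ are removable, since $h$ is continuous there, and its poles at positive $t$ are simple. Hence Lemma~\ref{l:res} applies. Up to order, seven triples have a denominator that vanishes in $(0,1)$, and they are listed in Table~\ref{t:E}. For example, the three orderings of $(-4t,-4t,1)$ give the residue $-\frac38(\frac{16}{81})^2\frac4{81}$ at $t=1/8$. The last column adds up to
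\begin{align*}
\tfrac34R=-\frac{2\,410\,753\,585\,477}{52\,907\,904\,000}.
\end{align*}
By \eqref{e:UE} and \eqref{e:main}, $72\,072\,G(\tilde E_6)=2\,020\,348/405-R$, which is \eqref{e:GE}.

\subsection{Glued $D_6\times D_6$}

The four competitors are no longer independent, so we read off the poles of $h$ from a polyhedral cone. Define
\begin{align*}
\be_0&=(1,1,1), & \be_1&=(-1,-1,1),\\
\be_2&=(1,-1,-1), & \be_3&=(-1,1,-1).
\end{align*}
Let $\ba_c$ and $\bb_c$ be obtained from $\be_c$ by doubling the first and the second coordinate, respectively. We say that $\ba_c,\bb_c,\be_c$ have \emph{class} $c$. Together with the \emph{axis vectors} $\pm\bi=(\pm1,0,0)$ and $\pm\bj=(0,\pm1,0)$, they form a set of sixteen vectors in $\R^3$.

The simplex $\Delta$ is given by $1-x_2\ge x_1\ge\dots\ge x_5\ge|x_6|$. Its vertices are $\bg_0,\dots,\bg_3$ and
\begin{align*}
(\hf,\hf,0,0,0,0),\ \ (\hf,\hf,\hf,0,0,0),\ \ (\hf,\hf,\hf,\hf,0,0).
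\end{align*}
Computing the distances shows that $4\ell_c=\be_c\cdot\bv$ at these seven vertices, with $\bv=\ba_0,\dots,\ba_3,\bi,\bm0,-\bi$, in this order. Exchanging the first two coordinates in $\R^3$ maps $\be_c$, $\ba_c$, and $\bi$ to $\be_{\pi(c)}$, $\bb_{\pi(c)}$, and $\bj$. Therefore
\begin{align*}
4f=\max_c\be_c\cdot\bz,\qquad\bz\triangleq\sum w_{\bv}\bv,
\end{align*}
where the \emph{weights} $w_{\bv}$ of $\ba_0,\dots,\ba_3,\pm\bi$ are the components of $\xi$, and those of $\bb_0,\dots,\bb_3,\pm\bj$ are the components of $\eta$.

\subsubsection{The cone}
Since $4f\le4(\sigma+\tau)$, the set
\begin{align*}
K\triangleq\{(\xi,\eta,m)\colon\xi,\eta\ge0,\ 4f\le m\le5(\sigma+\tau)\}
\end{align*}
is a $13$-dimensional polyhedral cone, on which $\sigma+\tau>0$ except at the origin. Integration over $m$ shows that
\begin{align}\label{e:hD}
4h(t)=30(1-1/t)-t^6I(t),\qquad I(t)\triangleq\int_Ke^{t\sigma-\tau}.
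\end{align}

Give $\be_c$ the weight $(m-\be_c\cdot\bz)/4$. These four weights add up to $m$, and the corresponding combination of the $\be_c$ is $-\bz$. So $K$ consists of the relations $\sum w_{\bv}\bv=\bm0$ among all sixteen vectors that have nonnegative weights and satisfy $m\le5(\sigma+\tau)$. The facet $m=5(\sigma+\tau)$, which we call the \emph{lid,} is a copy of $\R_+^{12}$.

The \emph{slope} of a ray in $K$ is $\tau/\sigma$. The extreme rays in the lid have slope $0$ or $\infty$. Every other extreme ray is a \emph{circuit,} i.e., a positive relation of minimal support, and involves at most four vectors.

\begin{table*}
\caption{Circuits without axis vectors, and the numbers $\gamma_{\bv}$ at their slopes $t_0$, scaled by an integer $n$. Each coefficient in a circuit is the absolute determinant of the other three vectors.}
\label{t:C}
\centering
\renewcommand\arraystretch{1.3}
\begin{tabular}{llllllll}
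\hline
Circuit & $t_0$ & $n$ & $n\bm\theta$ & $n\gamma$ for $\be_0,\dots,\be_3$ & for $\ba_0,\dots,\ba_3$ & for $\bb_0,\dots,\bb_3$ & for $\bi,-\bi,\bj,-\bj$\\
\hline\hline
$12\ba_0+6\ba_1+8\bb_2+10\ba_3$ & $2/7$ & $7$ & $(1,-2,-2)$ & $3,1,-5,1$ & $0,0,-8,0$ & $12,6,0,10$ & $-3,-1,9,5$\\
$9\ba_0+6\be_1+6\bb_2+9\ba_3$ & $1/3$ & $9$ & $(1,-3,-2)$ & $4,0,-6,2$ & $0,-2,-10,0$ & $16,6,0,14$ & $-4,-2,12,6$\\
$9\ba_0+7\ba_1+6\bb_2+10\be_3$ & $3/8$ & $8$ & $(1,-2,-3)$ & $4,2,-6,0$ & $0,0,-10,-2$ & $14,8,0,10$ & $-4,-2,10,6$\\
$12\ba_0+6\bb_1+6\bb_2+12\ba_3$ & $1/2$ & $2$ & $(0,-1,0)$ & $1,-1,-1,1$ & $0,-2,-2,0$ & $4,0,0,4$ & $-1,-1,3,1$\\
$6\ba_0+7\be_1+4\bb_2+9\be_3$ & $2/3$ & $3$ & $(0,-1,-1)$ & $2,0,-2,0$ & $0,-2,-4,-2$ & $6,2,0,4$ & $-2,-2,4,2$\\
$12\be_0+3\ba_1+8\bb_2+7\ba_3$ & $4/5$ & $5$ & $(2,-1,-1)$ & $0,2,-4,2$ & $-6,0,-10,0$ & $6,6,0,8$ & $-6,-2,6,4$\\
\hline
$9\be_0+3\be_1+6\bb_2+6\ba_3$ & $1$ & $3$ & $(1,-1,0)$ & $0,0,-2,2$ & $-4,-2,-6,0$ & $4,2,0,6$ & $-4,-2,4,2$\\
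$10(\ba_0+\ba_1+\bb_2+\bb_3)$ & $1$ & $1$ & $(0,0,-1)$ & $1,1,-1,-1$ & $0,0,-2,-2$ & $2,2,0,0$ & $-1,-1,1,1$\\
\hline
\end{tabular}
\end{table*}

\subsubsection{The circuits}
The four \emph{sign changes} of an even number of coordinates in $\R^3$ permute the classes simply transitively and preserve slopes. The \emph{swap} of the first two coordinates inverts slopes. Up to these symmetries, we claim that the circuits with $\sigma,\tau>0$ are the eight in Table~\ref{t:C}, the circuit
\begin{align}\label{e:short}
\bb_0+\bb_2+2(-\bi)
\end{align}
of slope $1$, and the following eight, shown with their slopes:
\begin{align}\label{e:axis}
\begin{array}{@{}l@{\ \ }l@{\quad}l@{\ \ }l@{}}
3\ba_0+2\bb_2+\be_3-7\bi & \frac15 & 3\be_0+2\bb_2+\be_3-4\bi & \frac12\\[2pt]
3\ba_0+2\bb_2+\ba_3-6\bi & \frac15 & 3\be_0+2\bb_2+\ba_3-3\bi & \frac12\\[2pt]
4\ba_0+3\bb_2+\bb_3-10\bi & \frac27 & 4\be_0+3\bb_2+\bb_3-6\bi & \frac23\\[2pt]
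\ba_0+\bb_2+\bj-3\bi & \frac12 & \be_0+\bb_2+\bj-2\bi & 1
\end{array}
\end{align}
Here $-k\bi$ means weight $k$ on the vector $-\bi$.

To prove the claim, call a vector \emph{upper} or \emph{lower} if its third coordinate is $1$ or $-1$. A circuit with $\sigma,\tau>0$ contains no two opposite axis vectors, by minimality. It therefore contains both upper and lower vectors, with equal total weights. There are three cases.

\emph{No axis vector.} All vectors of classes $0$, $2$, and $3$ have positive inner product with $(2,2,-3)$, so class $1$ occurs. By symmetry, every class occurs, and hence exactly once. We may assume that $\bb_2$ occurs and that there are at least as many $\ba$'s as $\bb$'s. This leaves seven choices with one $\bb$ and three with two. Eight of them are in Table~\ref{t:C}. The other two, $\{\be_0,\ba_1,\bb_2,\be_3\}$ and $\{\bb_0,\ba_1,\bb_2,\ba_3\}$, are images of its fifth and fourth rows under the swap and a sign change.

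\emph{One axis vector,} say $-\bi$. The other vectors form a minimal positive relation in the last two coordinates, and their weighted sum has a positive first coordinate. Let the \emph{height} of a vector be the ratio of its second to its third coordinate, which is $\pm1$ or $\pm2$. If there are two other vectors, they have equal height, so they belong to classes $0$ and $2$, and $\tau>0$ gives \eqref{e:short}.

If there are three, their heights are distinct. After a sign change fixing $\bi$, the one of middle height is upper and the other two are lower. If the middle height is $1$, the vectors are $\ba_0$ or $\be_0$, then $\bb_2$, and one vector of class $3$. This gives the first three rows of \eqref{e:axis}. Middle height $-1$ gives their images under negation of the first two coordinates, which need $\bi$ instead of $-\bi$.

\emph{Two axis vectors.} There is one upper and one lower vector, with equal weights, and we may take them in classes $0$ and $2$. Their sum needs a nonzero second coordinate, so exactly one of them is a $\bb$, say $\bb_2$. This gives the last row of \eqref{e:axis} and proves the claim.

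All the listed slopes are at most $1$. Hence the circuits with slope in $(0,1)$ are the images of the listed ones under sign changes alone. Each has four images, except the fourth row of Table~\ref{t:C}, which has two.

\subsubsection{The poles}
Write $\tau-t\sigma=\sum\lambda_{\bv}w_{\bv}$, so that $\lambda_{\bv}$ is $-t$ for $\ba_c$ and $\pm\bi$, is $1$ for $\bb_c$ and $\pm\bj$, and is $0$ for $\be_c$. For a basis $B$ of $\R^3$ among the sixteen vectors, let $\bm\theta(t)$ solve $\bm\theta\cdot\bv=\lambda_{\bv}$ for $\bv\in B$, and put
\begin{align*}
\gamma_{\bv}(t)\triangleq\lambda_{\bv}-\bm\theta\cdot\bv .
\end{align*}
The thirteen weights outside $B$ are coordinates on $\R^{13}$, in which $\tau-t\sigma=\sum\gamma_{\bv}w_{\bv}$. The volume element in these coordinates has the factor $16/|\det B|$. This is immediate for $B=\{\be_1,\be_2,\be_3\}$, whose determinant is $\pm4$, and follows for other bases by Cramer's rule. The orthant of these coordinates contains $K$, and formal integration of $e^{t\sigma-\tau}$ over it gives
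\begin{align*}
I_B(t)\triangleq\frac{16}{|\det B|\prod_{\bv\notin B}\gamma_{\bv}(t)}.
\end{align*}
We say that $B$ is \emph{adapted} at $t_0$ if the set $N_B\triangleq\{\bv\notin B\colon\gamma_{\bv}(t_0)=0\}$ is nonempty and $B\cup\{\bv\}$ is the support of a circuit for every $\bv\in N_B$.

\begin{lemma}\label{l:cone}
The function $I$ is rational, with poles in $[0,\infty)$. Let $t_0>0$.

(a) If every face of $K$ on which $\tau=t_0\sigma$ has dimension at most $d$, then $I$ has a pole of order at most $d$ at $t_0$.

(b) If $\mathcal B$ is a family of bases adapted at $t_0$, and each circuit of slope $t_0$ arises from exactly one of them, then $I-\sum_{B\in\mathcal B}I_B$ is regular at $t_0$.
\end{lemma}

\begin{proof}
For a linear form $\lambda$, the integral of $e^{-\lambda}$ over a simplicial cone with generators $\bu_k$ is $|\det(\bu_k)|/\prod_k\lambda(\bu_k)$ wherever it converges. By triangulation, the integral over any pointed polyhedral cone extends to a rational function of $\lambda$. This function is additive under subdivision, and it is regular at each $\lambda$ that vanishes on no extreme ray. Setting $\lambda=\tau-t\sigma$ proves the first statement.

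(a) Choose a point in the relative interior of each nonzero face, off the hyperplane $\tau=t_0\sigma$ whenever possible. Each simplicial cone of the resulting barycentric subdivision has at most $d$ generators in that hyperplane.

(b) For $B\in\mathcal B$, the coordinate rays indexed by $N_B$ are circuits. On the cone that they span, minus the origin, the three weights in $B$ are positive and the lid inequality is strict. So for small $\varepsilon>0$, the inequality
\begin{align*}
\sum_{\bu\notin B\cup N_B}w_{\bu}\le\varepsilon\sum_{\bv\in N_B}w_{\bv}
\end{align*}
cuts the same tip from $K$ as from the orthant of $B$. The tips of different bases meet only at the origin.

Remove all the tips from $K$, and remove each tip from its orthant. The remaining cones are convex, and their old extreme rays have $\tau\ne t_0\sigma$. Each new extreme ray has two nonzero coordinates, $w_{\bv}=1$ and $w_{\bu}=\varepsilon$, so that $\tau-t_0\sigma=\varepsilon\gamma_{\bu}(t_0)\neq0$ on it. The remaining cones thus contribute functions regular at $t_0$, while the tips cancel in $I-\sum I_B$.
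\end{proof}

For a circuit in Table~\ref{t:C}, we take $B$ to be its first three vectors. The table shows that $B$ is adapted at $t_0$, with $N_B$ consisting of the fourth vector $\bv$. Moreover, $|\det B|\gamma_{\bv}(t)=\tau-t\sigma$, where $\sigma$ and $\tau$ are those of the relation as printed. If $t_0<1$, then the $k$ images of the circuit contribute to $4h$ a simple pole with residue
\begin{align}\label{e:simple}
\frac{16k\,(n^2t_0)^6}{\sigma P},
\end{align}
where $P$ is the product of the twelve nonzero entries $n\gamma_{\bv}$ in its row. For example, the fourth row gives $16\cdot2\cdot2^6/(24\cdot192)=4/9$.

The two columns of \eqref{e:axis} are served by $B_a\triangleq\{\ba_0,\bb_2,-\bi\}$ and $B_e\triangleq\{\be_0,\bb_2,-\bi\}$, both of determinant $\pm1$. They have $\bm\theta=(t,4t-1,1-7t)$ and $\bm\theta=(t,2t-1,1-3t)$, respectively, and the numbers $\gamma_{\bv}$ are
\begin{align*}
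\begin{array}{ll|cccc}
B_a\colon&\be_0,\dots,\be_3 & 2t & 12t-2 & -4t & 2-10t\\
&\ba_0,\dots,\ba_3 & 0 & 12t-2 & -6t & 2-10t\\
&\bb_0,\dots,\bb_3 & 2-2t & 16t-2 & 0 & 4-14t\\
&\bi,-\bi,\bj,-\bj & -2t & 0 & 2-4t & 4t\\
\hline
B_e\colon&\be_0,\dots,\be_3 & 0 & 6t-2 & -2t & 2-4t\\
&\ba_0,\dots,\ba_3 & -2t & 6t-2 & -4t & 2-4t\\
&\bb_0,\dots,\bb_3 & 2-2t & 8t-2 & 0 & 4-6t\\
&\bi,-\bi,\bj,-\bj & -2t & 0 & 2-2t & 2t
\end{array}
\end{align*}
Thus $B_a$ is adapted at $1/5$, $2/7$, and $1/2$, and $B_e$ is adapted at $1/2$ and $2/3$. They yield each circuit in \eqref{e:axis} of slope less than $1$ exactly once. At these points, and only there, their four images contribute to $4h$ the polar parts of $-4t^6I_B$, which are the functions
\begin{align*}
T_a&\triangleq\frac{-t/1536}{(1-t)(1-2t)(2-7t)(1-5t)^2(1-6t)^2(1-8t)},\\
T_e&\triangleq\frac{t/256}{(1-t)^2(1-2t)^2(2-3t)(1-3t)^2(1-4t)}.
\end{align*}
By Lemma~\ref{l:cone}, this accounts for all poles of $h$ in $(0,1)$, and they have order at most two.

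At $t=1$ we need only bound the order. Let $F$ be a nonzero face of $K$ on which $\tau=\sigma$. It meets the lid only at the origin, so it consists of all points of $K$ supported on some set $A$ of vectors, each of which occurs in $F$.

Suppose first that $F$ contains a circuit of four vectors, and let $B$ consist of three of them. Adding a small weight to any $\bv\in A\setminus B$ and compensating on $B$ keeps us in $F$, so $\gamma_{\bv}(1)=0$. By the last two rows of Table~\ref{t:C} and the array for $B_e$, we get $|A|\le5$, and hence $\dim F\le2$.

Otherwise, the extreme rays of $F$ are among the four images of \eqref{e:short} under all the symmetries, one for each axis vector. Any three of them would put two opposite axis vectors in $A$, giving a ray of slope $0$ or $\infty$ in $F$. So again $\dim F\le2$. By Lemma~\ref{l:cone}(a), the pole at $1$ has order at most two, and Lemma~\ref{l:res} applies.

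\begin{table*}
\caption{The contributions to the poles of $h$ in $(0,1)$ for $\tilde D_6$.}
\label{t:D}
\centering
\renewcommand\arraystretch{1.3}
\begin{tabular}{llllll}
\hline
$t_0$ & Source & Residue in $4h$ & $W(t_0)$ & Residue in $4Wh$ & Decimal value\\
\hline\hline
$1/5$ & $T_a$ & double pole & & $-45\,437\,473/777\,600$ & $-58.432964$\\
$2/7$ & \eqref{e:simple} & $134\,456/91\,125$ & $79\,827\,425/117\,649$ & $25\,544\,776/25\,515$ & $1001.166999$\\
 & $T_a$ & $-16\,807/23\,328\,000$ & & $-3\,193\,097/6\,531\,840$ & $-0.488851$\\
$1/3$ & \eqref{e:simple} & $-531\,441/286\,720$ & $358\,112/729$ & $-8\,158\,239/8960$ & $-910.517746$\\
$3/8$ & \eqref{e:simple} & $-1296/875$ & $97\,966\,175/262\,144$ & $-317\,410\,407/573\,440$ & $-553.519822$\\
$1/2$ & \eqref{e:simple} & $4/9$ & $10\,625/64$ & $10\,625/144$ & $73.784722$\\
 & $T_a$ & $1/124\,416$ & & $10\,625/7\,962\,624$ & $0.001334$\\
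 & $T_e$ & double pole & & $28\,171/1024$ & $27.510742$\\
$2/3$ & \eqref{e:simple} & $81/16$ & $36\,581/729$ & $36\,581/144$ & $254.034722$\\
 & $T_e$ & $27/640$ & & $36\,581/17\,280$ & $2.116956$\\
$4/5$ & \eqref{e:simple} & $-1250/243$ & $436\,903/31\,250$ & $-436\,903/6075$ & $-71.918189$\\
\hline
\end{tabular}
\end{table*}

\subsubsection{The sum}
The residues are collected in Table~\ref{t:D}. At the two double poles, logarithmic differentiation gives
\begin{align*}
\Res_{t=1/5}WT_a&=\tfrac{25}{10\,368}\big[S'(\tfrac15)-\tfrac{715}{12}S(\tfrac15)\big],\\
\Res_{t=1/2}WT_e&=\tfrac1{128}\big[10S(\hf)-S'(\hf)\big],
\end{align*}
where $S(\frac15)=\frac{1\,256\,804}{3125}$, $S'(\frac15)=-\frac{33\,782}{125}$, $S(\hf)=\frac{10\,625}{32}$, and $S'(\hf)=-\frac{3217}{16}$. The eleven contributions add up to
\begin{align*}
4R=-\frac{987\,664\,773\,097}{4\,180\,377\,600}.
\end{align*}
By \eqref{e:UD} and \eqref{e:main}, $72\,072\,G(\tilde D_6)=199\,529/40-R$, which is \eqref{e:GD}. This completes the proof of Theorem~\ref{t:main}.

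\section{Conclusions}

The exact NSMs of the two glued lattices follow from a single residue formula. For $E_6\times E_6$, the residues come from the maximum of three independent random variables, and this case together with \eqref{e:K12} already shows that $K_{12}$ is not optimal. For $D_6\times D_6$, they come from the positive relations among sixteen vectors in $\R^3$. Both fractions agree with those in \cite{apa}, which independently confirms the computer calculation there.

The method relies on the reflections in the roots of $L$. Since $K_{12}$ has no such roots, its NSM is still taken from a computer calculation. It would be interesting to know whether a lower bound on $G(K_{12})$, sharp enough for the comparison, can also be proved by hand.

\end{document}
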